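# A SADDLE POINT PROOF OF THE SENSITIVITY THEOREM FOR ADAPTIVE SCALARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eichfelder's adaptive method for multiobjective optimization rests on a sensitivity theorem for the equality constrained form of the Pascoletti–Serafini problem. The theorem assumes finite-dimensional, twice continuously differentiable data, a second-order sufficient condition on the kernel of the linearized equality constraints, and a stability condition for the multipliers of associated quadratic problems. It states that the local solution and its multiplier are Lipschitz functions of the parameters and that the local minimal value is differentiable. We give a short, self-contained proof of the full theorem. The perturbed solutions are found as saddle points of an augmented Lagrange function, and one estimate yields both Lipschitz continuity and differentiability. The proof uses no implicit function theorem, fixed point theorem, open mapping theorem, or multiplier rule.

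**Key words.** multiobjective optimization, scalarization, sensitivity, augmented Lagrangian, saddle point

**AMS subject classifications.** 90C29, 90C31, 90C46

## 1. Introduction.

A multiobjective optimization problem usually has a large set of efficient points. This set is often approximated by solving a scalar problem for many parameter values. To spread the resulting points evenly, one must predict how the solution moves with the parameters. Eichfelder [7] does this for the scalarization of Pascoletti and Serafini [11]. Her prediction comes from the main theorem of that paper, [7, Theorem 4.2], which is our subject.

The proof in [7] is a reduction to two theorems of Alt [1, Theorems 5.3 and 6.1]. Alt works in Banach spaces and uses an implicit function theorem for strongly regular generalized equations, a technique due to Robinson [12]. (Our account of [1] is based on its abstract and on its use in [7]. For related results see [6, 9].) The usual proof along this route has five stages:

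1. Show, using constraint regularity, that the perturbed quadratic problems have solutions and multipliers.
2. Show that these depend on the perturbation in a Lipschitz manner.
3. Pass to the nonlinear problem by the implicit function theorem, which rests on a contraction argument.
4. Verify that the stationary points obtained are local minimal solutions.
5. Differentiate the minimal value function.

A more recent, finite-dimensional theory is that of Benko and Rockafellar. In [3] they obtain Lipschitz stability of primal-dual pairs by means of strict graphical derivatives and Brouwer's theorem on invariance of domain. In [4] they obtain continuity of local solutions, and a multiplier formula for the subgradients of the minimal value, from strong variational sufficiency and a constraint qualification. Behind this theory is Rockafellar's description [13] of sufficient optimality conditions by local saddle points of a convex-concave augmented Lagrangian. That description is the closest precursor of our approach.

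The theorem in [7] needs much less machinery. After the squared residual of the equality constraints is added, the Lagrange function is locally strongly convex in the variables and still affine in the multipliers. Its saddle points on two small compact sets solve the nonlinear problem directly, so stages 1 and 3 are not needed. Strong convexity gives a growth inequality, which settles stage 4. Applied at two parameter values, the same inequality replaces stages 2 and 5. Beyond calculus and compactness, we use only that a closed convex cone equals its bidual.

The individual devices are known. The augmented Lagrange function is that of Hestenes [8], and it was used for sensitivity analysis by Armacost and Fiacco [2]. Its local convexity comes from the lemma of Finsler and Debreu [5]. The existence of saddle points is a case of the minimax theorem, for which we reproduce a classical argument (compare [10]). Regarding the linearization error as a perturbation is Robinson's idea [12], and testing two solutions against each other is standard (compare [6]). Our contribution is to combine these into a direct proof.

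Section 2 fixes the notation and the hypotheses. In section 3 we construct the saddle points. Section 4 contains the sensitivity theorem and two consequences, and section 5 comments on the scope of the argument.

## 2. Notation and assumptions.

Norms are Euclidean, and $B_\delta(\cdot)$ denotes a closed ball of radius $\delta$. Other choices are covered by Remark 4.3.

*Assumption 1.* The set $C\subset\mathbb R^p$ is a closed convex cone, and $S\subset\mathbb R^n$ is closed and convex. The functions $f$, $g$, $h$, with values in $\mathbb R^m$, $\mathbb R^p$, $\mathbb R^q$, are twice continuously differentiable on an open set $\hat S\supset S$.

For a parameter $w=(a,r)\in\mathbb R^m\times\mathbb R^m$ we study the problem

$$
(\overline{\mathrm{SP}}(w))\qquad \min t\quad\text{subject to}\quad a+tr-f(x)=0,\quad g(x)\in C,\quad h(x)=0,\quad t\in\mathbb R,\ x\in S.
$$

We write $z=(t,x)$ and $\lambda=(\mu,\nu,\xi)$, and set

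$$
Z:=\mathbb R\times S,\qquad D:=\{0_m\}\times C\times\{0_q\},
$$

$$
G(z,w):=(a+tr-f(x),\,g(x),\,h(x)),\qquad \mathcal L(z,\lambda,w):=t-\lambda^\top G(z,w).
$$

The dual cone of $D$ is $D^*=\{\lambda\mid\lambda^\top y\ge0\text{ for all }y\in D\}=\mathbb R^m\times C^*\times\mathbb R^q$, and $D^{**}=D$. The constraint set is $\overline\Sigma(w):=\{z\in Z\mid G(z,w)\in D\}$.

DEFINITION 2.1. *Let $F(z,\lambda,w):=(\nabla_z\mathcal L(z,\lambda,w),\,G(z,w))$. A point $(z,\lambda)\in Z\times D^*$ is a Karush–Kuhn–Tucker (KKT) pair for $w$, and $\lambda$ is a Lagrange multiplier to $z$, if $(s,y)=F(z,\lambda,w)$ satisfies*

$$
s^\top(\tilde z-z)\ge0\ \text{ for all }\tilde z\in Z,\qquad y\in D,\qquad \lambda^\top y=0. \tag{2.1}
$$

For fixed $z$ and $w$ the multipliers form a convex set.

*Assumption 2.* The point $(z^0,\lambda^0)$ is a KKT pair for $w^0=(a^0,r^0)$. With $W:=\nabla_x^2\mathcal L(z^0,\lambda^0,w^0)$ there is an $\alpha>0$ such that

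$$
x^\top Wx\ge\alpha\|x\|^2\quad\text{whenever}\quad\nabla h(x^0)x=0\ \text{ and }\ \nabla f(x^0)x\in\mathbb R\,r^0.
$$

Put $e:=(1,0_n)$, $G^0:=G(z^0,w^0)$, $A:=\nabla_zG(z^0,w^0)$, and $H:=\nabla_z^2\mathcal L(z^0,\lambda^0,w^0)=\operatorname{diag}(0,W)$. For $\pi=(\pi_1,\pi_2)\in\mathbb R^{1+n}\times\mathbb R^{m+p+q}$ consider

$$
(\mathrm{QP}(\pi))\qquad
\begin{array}{c}
\min\ J(z,\pi):=\tfrac12(z-z^0)^\top H(z-z^0)+(e-\pi_1)^\top(z-z^0)\\[2pt]
\text{subject to}\quad G^0+A(z-z^0)-\pi_2\in D,\quad z\in Z.
\end{array}
$$

Its multipliers $\lambda\in D^*$ are defined by (2.1) with $(s,y)=F^0(z,\lambda)-\pi$, where

$$
F^0(z,\lambda):=\big(e+H(z-z^0)-A^\top\lambda,\ G^0+A(z-z^0)\big).
$$

Note that $F^0$ is the first-order Taylor polynomial of $F(\cdot,\cdot,w^0)$ at $(z^0,\lambda^0)$.

*Assumption 3.* There are $\zeta,c_M>0$ with the following property. If $\|\pi\|,\|\pi'\|\le\zeta$ and $z,z'$ are solutions of $(\mathrm{QP}(\pi))$, $(\mathrm{QP}(\pi'))$ with multipliers $\lambda,\lambda'$, then

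$$
\|\lambda'-\lambda\|\le c_M\big(\|z'-z\|+\|\pi'-\pi\|\big).
$$

All three assumptions are among the hypotheses of [7, Theorem 4.2]. Assumption 1 is part of the standing assumptions there, Assumption 2 is part of the hypothesis of [7, Lemma 4.1], and Assumption 3 is the estimate in condition (ii) of the theorem. We do not use the other hypotheses, such as the regularity condition (i).

## 3. Saddle point approach.

Let $E(z,w):=(a+tr-f(x),\,h(x))$ collect the equality constraints. For $\rho,\delta>0$ define

$$
\mathcal L_\rho(z,\lambda,w):=\mathcal L(z,\lambda,w)+\rho\|E(z,w)\|^2,\qquad X:=Z\cap B_\delta(z^0),\qquad Y:=D^*\cap B_\delta(\lambda^0).
$$

The sets $X$ and $Y$ are nonempty, compact, and convex. We always take $\delta$ so small that $B_\delta(z^0)\subset\mathbb R\times\hat S$. At points with $E(z,w)=0$, the functions $\mathcal L_\rho$ and $\mathcal L$ have the same value and the same gradient.

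LEMMA 3.1. *Under Assumptions 1 and 2 there are $\rho,\gamma>0$ such that the following holds for all sufficiently small $\delta>0$ and all $w\in B_\delta(w^0)$. For each $\lambda\in Y$ the function $\mathcal L_\rho(\cdot,\lambda,w)$ is strictly convex on $X$. If $(z,\lambda)\in X\times Y$ is a KKT pair for $w$, then*

$$
\mathcal L_\rho(z',\lambda,w)\ge t+\gamma\|z'-z\|^2\quad\text{for all }z'\in X. \tag{3.1}
$$

*Proof.* As $t$ is a free variable, (2.1) gives $1-\mu^{0\top}r^0=0$, so $r^0\ne0$. Let $A_E:=\nabla_zE(z^0,w^0)$. A nonzero vector $u=(t,x)$ with $A_Eu=0$ satisfies $\nabla f(x^0)x=tr^0$ and $\nabla h(x^0)x=0$, and in particular $x\neq0$. Hence, by Assumption 2,

$$
u^\top Hu>0\quad\text{for all }u\in\ker A_E\setminus\{0\}. \tag{3.2}
$$

Since $E(z^0,w^0)=0$, we have $\nabla_z^2\mathcal L_\rho(z^0,\lambda^0,w^0)=H+2\rho A_E^\top A_E$. This matrix is positive definite for some $\rho>0$. Otherwise there would be unit vectors $u_k$ with $u_k^\top Hu_k+2k\|A_Eu_k\|^2\le0$ for all $k\in\mathbb N$, and any accumulation point would contradict (3.2).

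By continuity there is a $\gamma>0$ such that, for small $\delta$, all eigenvalues of $\nabla_z^2\mathcal L_\rho$ are at least $2\gamma$ on $B_\delta(z^0)\times B_\delta(\lambda^0)\times B_\delta(w^0)$. This gives strict convexity. At a KKT pair we have $\mathcal L_\rho(z,\lambda,w)=t$ and $\nabla_z\mathcal L_\rho(z,\lambda,w)^\top(z'-z)\ge0$, so (3.1) follows from Taylor's formula. ∎

We keep $\rho$ and $\gamma$ fixed from now on. We call $(z,\lambda)\in X\times Y$ a *saddle point for $w$* if

$$
\mathcal L_\rho(z,\lambda',w)\le\mathcal L_\rho(z,\lambda,w)\le\mathcal L_\rho(z',\lambda,w)\quad\text{for all }(z',\lambda')\in X\times Y. \tag{3.3}
$$

LEMMA 3.2. *Let Assumptions 1 and 2 hold, let $\delta$ be as in Lemma 3.1, and let $w\in B_\delta(w^0)$.*

(a) *There is a saddle point for $w$.*

(b) *A saddle point for $w$ with $\|z-z^0\|<\delta$ and $\|\lambda-\lambda^0\|<\delta$ is a KKT pair for $w$.*

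(c) *Every saddle point for $w^0$ is a KKT pair for $w^0$ with $z=z^0$.*

*Proof.* (a) Write $\ell:=\mathcal L_\rho(\cdot,\cdot,w)$. Let $\lambda$ maximize the continuous function $\psi:=\min_{z'\in X}\ell(z',\cdot)$ on $Y$, and let $z$ be the unique minimizer of $\ell(\cdot,\lambda)$ on $X$. This gives the right inequality in (3.3).

Given $\lambda'\in Y$, put $\lambda_k:=(1-\frac1k)\lambda+\frac1k\lambda'$ and let $z_k$ minimize $\ell(\cdot,\lambda_k)$ on $X$. As $\ell$ is affine in its second argument,

$$
\psi(\lambda)\ge\psi(\lambda_k)=\ell(z_k,\lambda_k)\ge\big(1-\tfrac1k\big)\psi(\lambda)+\tfrac1k\,\ell(z_k,\lambda').
$$

Thus $\ell(z_k,\lambda')\le\psi(\lambda)=\ell(z,\lambda)$. Every accumulation point of $(z_k)$ minimizes $\ell(\cdot,\lambda)$ on $X$ and so equals $z$. Passing to the limit gives the left inequality.

(b) By the left inequality, $\lambda$ minimizes the linear function $\lambda'\mapsto\lambda'^\top G(z,w)$ on the convex cone $D^*$ locally, hence globally. So this function is nonnegative on $D^*$ and vanishes at $\lambda$. That is, $G(z,w)\in D^{**}=D$ and $\lambda^\top G(z,w)=0$.

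In particular $E(z,w)=0$. For $\tilde z\in Z$ and small $\varepsilon>0$ we have $z+\varepsilon(\tilde z-z)\in X$. The right inequality therefore gives $\nabla_z\mathcal L(z,\lambda,w)^\top(\tilde z-z)\ge0$.

(c) By (3.1) for the pair $(z^0,\lambda^0)$ and by (3.3),

$$
t^0+\gamma\|z-z^0\|^2\le\mathcal L_\rho(z,\lambda^0,w^0)\le\mathcal L_\rho(z^0,\lambda,w^0)=t^0-\lambda^\top G^0\le t^0.
$$

Hence $z=z^0$ and $\lambda^\top G^0=0$. Also $G^0\in D$, and the first condition in (2.1) follows as in the second paragraph of (b). ∎

## 4. Sensitivity results.

Assumption 3 is used only once, to transfer the multiplier estimate to the nonlinear problem.

LEMMA 4.1. *Under Assumptions 1–3 there is a $c_1>0$ such that, for all sufficiently small $\delta>0$, any KKT pairs $(z,\lambda),(z',\lambda')\in X\times Y$ for $w,w'\in B_\delta(w^0)$, respectively, satisfy*

$$
\|\lambda'-\lambda\|\le c_1\big(\|z'-z\|+\|w'-w\|\big). \tag{4.1}
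$$

*Proof.* The linearization error $P(z,\lambda,w):=F^0(z,\lambda)-F(z,\lambda,w)$ is continuously differentiable. Both $P$ and $\nabla_{(z,\lambda)}P$ vanish at $(z^0,\lambda^0,w^0)$. Put $\pi:=P(z,\lambda,w)$ and $\pi':=P(z',\lambda',w')$. For small $\delta$ we then have $\|\pi\|,\|\pi'\|\le\zeta$ and, by the mean value inequality,

$$
\|\pi'-\pi\|\le\frac1{2c_M}\big(\|z'-z\|+\|\lambda'-\lambda\|\big)+M\|w'-w\|, \tag{4.2}
$$

where $M$ is a local bound for $\|\nabla_wP\|$.

The vector $(s,y):=F(z,\lambda,w)=F^0(z,\lambda)-\pi$ satisfies (2.1). So $z$ is feasible for $(\mathrm{QP}(\pi))$ with multiplier $\lambda$. If $z+u$ is also feasible, then $y$ and $y+Au$ both lie in $D$, and hence $A_Eu=0$. Since $\nabla_zJ(z,\pi)=s+A^\top\lambda$, we obtain from (2.1) and (3.2)

$$
J(z+u,\pi)-J(z,\pi)=s^\top u+\lambda^\top(y+Au)+\tfrac12u^\top Hu\ge0.
$$

Thus $z$ solves $(\mathrm{QP}(\pi))$, and likewise $z'$ solves $(\mathrm{QP}(\pi'))$ with multiplier $\lambda'$. Inserting (4.2) into Assumption 3 and rearranging gives

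$$
\|\lambda'-\lambda\|\le(2c_M+1)\|z'-z\|+2c_MM\|w'-w\|.\qquad∎
$$

The next theorem contains [7, Theorem 4.2].

THEOREM 4.2. *Let Assumptions 1–3 hold. For every sufficiently small $\delta>0$ there are an open neighborhood $N$ of $w^0$ and a Lipschitz mapping*

$$
\phi\colon N\to B_\delta(z^0)\times B_\delta(\lambda^0),\qquad\phi(w)=(z(w),\lambda(w)),
$$

*with $\phi(w^0)=(z^0,\lambda^0)$ and the following properties.*

(a) *For $w\in N$, the point $z(w)$ is the only minimizer of $t$ on $\overline\Sigma(w)\cap B_\delta(z^0)$. It is a strict local minimal solution of $(\overline{\mathrm{SP}}(w))$, and $\lambda(w)$ is its only Lagrange multiplier.*

(b) *The function $\overline\tau^\delta(w):=\inf\{t\mid(t,x)\in\overline\Sigma(w)\cap B_\delta(z^0)\}$ is differentiable on $N$, with*

$$
\nabla\overline\tau^\delta(w)=\nabla_w\mathcal L(z(w),\lambda(w),w)=-\begin{pmatrix}\mu(w)\\ t(w)\,\mu(w)\end{pmatrix}. \tag{4.3}
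$$

*Proof.* Fix $\delta$ small enough for Lemmas 3.1 and 4.1.

*Step 1: Existence.* Let $w_k\to w^0$ and let $(z_k,\lambda_k)$ be saddle points for $w_k$. By continuity, every accumulation point of this sequence is a saddle point for $w^0$. By Lemma 3.2(c) and (4.1) it equals $(z^0,\lambda^0)$. As $X\times Y$ is compact, the sequence converges to $(z^0,\lambda^0)$.

Hence there is an open neighborhood $N\subset B_\delta(w^0)$ of $w^0$ such that all saddle points for $w\in N$ satisfy $\|z-z^0\|<\delta$ and $\|\lambda-\lambda^0\|<\delta$. For $w\in N$ let $\phi(w)$ be a saddle point. By Lemma 3.2 one exists, and it is a KKT pair.

*Step 2: Minimality.* Let $(z,\lambda)=\phi(w)$. For $z'\in\overline\Sigma(w)\cap B_\delta(z^0)$, inequality (3.1) gives

$$
t'\ge\mathcal L_\rho(z',\lambda,w)\ge t+\gamma\|z'-z\|^2.
$$

So $z$ is the only minimizer on this set, and $\overline\tau^\delta(w)=t$. Being interior to the ball, $z$ is a strict local minimal solution. If $\tilde\lambda$ is any multiplier to $z$, then $\lambda+\varepsilon(\tilde\lambda-\lambda)$ is a multiplier in $Y$ for small $\varepsilon>0$. By (4.1), $\tilde\lambda=\lambda$. This proves (a).

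*Step 3: Comparison of two parameters.* Let $(z,\lambda)=\phi(w)$ and $(z',\lambda')=\phi(w')$. Write $\Delta z:=z'-z$, and similarly for the other variables. Put

$$
d:=\Delta a+t\,\Delta r,\qquad d':=\Delta a+t'\Delta r,\qquad R:=\Delta t+\mu^\top d.
$$

Feasibility gives $a+t'r-f(x')=-d'$ and $a'+tr'-f(x)=d$. It also gives $h(x)=h(x')=0$, $\nu^\top g(x')\ge0$, and $\nu'^\top g(x)\ge0$. Applying (3.1) to each of the two pairs, we therefore obtain

$$
\begin{aligned}
\gamma\|\Delta z\|^2&\le\ \ \Delta t+\mu^\top d'+\rho\|d'\|^2\ =\ R+\Delta t\,\mu^\top\Delta r+\rho\|d'\|^2,\\
\gamma\|\Delta z\|^2&\le-\Delta t-\mu'^\top d+\rho\|d\|^2\ =\ -R-\Delta\mu^\top d+\rho\|d\|^2.
\end{aligned}
$$

The quantities $t,t',\mu$ are bounded, so $\|d\|$ and $\|d'\|$ are at most a constant times $\|\Delta w\|$. We estimate $\|\Delta\mu\|$ by (4.1). Using the first line if $R\le0$ and the second if $R>0$, we get

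$$
\gamma\|\Delta z\|^2+|R|\le c_2\|\Delta w\|\big(\|\Delta z\|+\|\Delta w\|\big)
$$

with $c_2$ independent of $w,w'\in N$. Now $c_2\|\Delta w\|\|\Delta z\|\le\frac\gamma2\|\Delta z\|^2+\frac{c_2^2}{2\gamma}\|\Delta w\|^2$. With $c_3:=c_2+c_2^2/(2\gamma)$ it follows that

$$
\frac\gamma2\|\Delta z\|^2+\Big|\,\overline\tau^\delta(w')-\overline\tau^\delta(w)+\mu^\top\Delta a+t\,\mu^\top\Delta r\Big|\le c_3\|\Delta w\|^2. \tag{4.4}
$$

The bound on the first term, together with (4.1), shows that $\phi$ is Lipschitz. The bound on the second term proves (b). ∎

*Remark 4.3.* Three points complete the comparison with the statement in [7].

(a) Up to the values of the constants, the assumptions do not depend on the norms. Since $\phi$ is continuous, the two balls in the conclusion can be replaced by any smaller neighborhoods of $z^0$ and $\lambda^0$ after shrinking $N$. The theorem thus holds for open or closed balls in any norm.

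(b) In (4.3), $\nabla_w\mathcal L$ is the partial gradient. The total derivative of $w\mapsto\mathcal L(z(w),\lambda(w),w)$ is the same vector, because this function equals $\overline\tau^\delta$ on $N$.

(c) The unused regularity condition (i) reads $0\in\operatorname{int}\big(G^0+A(Z-z^0)-D\big)$. It follows from the other hypotheses. If it failed, there would be an $\eta\ne0$ with $\eta^\top(G^0+A(z-z^0)-y)\le0$ for all $z\in Z$ and $y\in D$. Then $\eta\in D^*$, $\eta^\top G^0=0$, and $\eta^\top A(z-z^0)\le0$ on $Z$. So $\lambda^0+\eta$ would be a second multiplier to $z^0$.

The explicit formula in (4.3) is derived in [7, Corollary 4.5] for $w=w^0$, $S=\mathbb R^n$, and $C=\mathbb R^p_+$. Here it holds on all of $N$, for every $S$ and $C$ in Assumption 1. Estimate (4.4) also bounds the error of the linear prediction that underlies the adaptive parameter control.

COROLLARY 4.4. *In the situation of Theorem 4.2, all $(a,r),(a',r)\in N$ satisfy*

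$$
\big\|f(x(a',r))-f(x(a,r))-(a'-a)+\big(\mu(a,r)^\top(a'-a)\big)\,r\big\|\le c_3\|r\|\,\|a'-a\|^2.
$$

*Proof.* Since $f(x(w))=a+t(w)\,r$, the vector on the left is $R\,r$, with $R$ as in Step 3. Apply (4.4). ∎

Finally, one may ask whether there are other local minimal solutions, with larger values, near $z^0$. This supplement is not needed for Theorem 4.2. For it alone we quote the Fritz John rule, which follows from [14, Theorems 6.12 and 6.14]: if $z$ is a local minimal solution of $(\overline{\mathrm{SP}}(w))$, then there is a nonzero $(\theta,\lambda)\in\mathbb R_+\times D^*$ such that (2.1) holds with $s=\theta e-\nabla_zG(z,w)^\top\lambda$ and $y=G(z,w)$.

COROLLARY 4.5. *In the situation of Theorem 4.2, if $(z,w)$ is sufficiently close to $(z^0,w^0)$ and $z$ is a local minimal solution of $(\overline{\mathrm{SP}}(w))$, then $z=z(w)$.*

*Proof.* Otherwise there are local minimal solutions $z_k\ne z(w_k)$ with $(z_k,w_k)\to(z^0,w^0)$. Choose Fritz John multipliers $(\theta_k,\lambda_k)$ of norm one, and pass to a subsequence with limit $(\theta,\lambda)$. Then $(\lambda^0+\lambda)/(1+\theta)$ is a Lagrange multiplier to $z^0$, so it equals $\lambda^0$. Thus $\lambda=\theta\lambda^0$, which forces $\theta>0$ and $\lambda_k/\theta_k\to\lambda^0$.

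For large $k$, therefore, $(z_k,\lambda_k/\theta_k)$ is a KKT pair for $w_k$ in $X\times Y$. By (3.1), $z_k$ minimizes $t$ on $\overline\Sigma(w_k)\cap B_\delta(z^0)$. Hence $z_k=z(w_k)$, a contradiction. ∎

## 5. Outlook.

The proof places no condition on $S$ and $C$ beyond Assumption 1. In particular, $C$ need not be polyhedral, and no strict complementarity is required. Two features of the setting of [7] are essential to the argument. First, the spaces are finite-dimensional, so compactness is available. We do not reprove Alt's results in Banach spaces. Second, the second-order condition holds on the whole kernel of the linearized equality constraints, so it suffices to penalize only these constraints. For weaker second-order conditions we refer to the theory in [3, 4, 13].
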